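# How Large a Scene Can Be Certified? Semidefinite Point Set Registration with Local Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size and shape of a scene limit the semidefinite relaxation of Point Set Registration (PSR) with missing data. We consider local views that fill an $\ell\times w\times h$ box, $\ell\ge w\ge h$, and have well-conditioned three-dimensional overlaps.

We show that the relaxation is tight for all measurement errors below $c/w^2$, whatever the length and the height. For large $w$, errors of size $C/w^2$ can create a duality gap. For large $w$ and Gaussian noise with $\sigma\le c/(w\sqrt{\log 2w})$, the length up to which the relaxation is tight with high probability is $\exp(\Theta(h/(\sigma w)^2))$. In particular, a corridor of any length tolerates bounded errors of constant size, although its spectral gap tends to zero. The duality gap arises because the registered scene buckles into a fourth dimension.

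## 1. Introduction

PSR aligns several partial observations of a point cloud by rigid transformations. Its Semidefinite Program (SDP) relaxation was analyzed by Chaudhury et al. [2]. Iglesias, Olsson and Kahl [1] gave sufficient conditions for a candidate solution to be globally optimal, and observed that the relaxation deteriorates when more data are missing. In a large reconstruction almost all data are missing, since each view sees only its surroundings. We ask which feature of such a reconstruction decides whether it can be certified.

The existing theory points to a spectral gap. The conditions of [1] compare a noise matrix with the smallest nonzero eigenvalue of a noise-free matrix. Singh and Chaudhury [3] prove that a positive noise threshold exists by perturbing the clean data matrix, as Rosen et al. [4] do for pose graphs. General-graph bounds for rotation averaging [5] and orthogonal synchronization [6] deteriorate with the algebraic connectivity. Ling [7] obtains near-optimal Gaussian bounds when no data are missing, and Kohli et al. [8] study local non-degeneracy with missing data. Holmes and Barfoot [9] examine the effect of the measurement structure numerically. We know of no matching upper and lower bounds for PSR with local views.

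We find that the spectral gap does not determine the threshold. For the box-shaped scenes of Section 2, our contributions are:

- a proof that the worst-case noise threshold has order $w^{-2}$, where $w$ is the *middle* side of the box (Theorems 1a and 2a, the latter for large $w$);
- matching bounds $\exp(\Theta(h/(\sigma w)^2))$ on the certifiable length under Gaussian noise with $\sigma\le c_0/(w\sqrt{\log 2w})$ (Theorems 1b and 2b, the latter for large $w$).

Several ideas come from mechanics. Certifying a configuration in all dimensions by a positive semidefinite stress goes back to Connelly [10]. Instabilities of membranes with random internal stress are studied in physics [11]. Section 4 uses the classical scaling and Kirchhoff–Love displacements of plate theory [13], and a Saint-Venant estimate in the spirit of Toupin [12].

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the regularity parameter $\kappa$ introduced below. Superscripts $\parallel$ and $\perp$ select the first two rows and the third row. Stacking two matrices vertically is written $[A;B]$.

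## 2. Problem Statement

Let $\ell\ge w\ge h\ge1$ be integers and put $\nu=w^2h$. The $m=\ell wh\ge2$ views are indexed by the unit cubes of $[0,\ell]\times[0,w]\times[0,h]$, with centers $o_j$. The true points are the columns $z_i$ of $Z\in\mathbb R^{3\times n}$, and each is seen at least once. For a fixed integer $\kappa$ we assume:

- view $j$ sees at most $\kappa$ points, all within distance $\kappa$ of $o_j$;
- if two cubes share a face, the centered scatter matrix of their common points is $\succeq I/\kappa$.

For example, view $j$ may see the points of $\mathbb Z^3$ within distance 2 of $o_j$. No periodicity is required.

As in [1], let $\Theta_j$ be the orthogonal projection that selects and centers the points of view $j$. For a matrix $V$ with $n$ columns, put $V_j=V\Theta_j$ and $V_\bullet=(V_j)_j$, and let $\bar V_j$ be the mean of the selected columns.

The true poses can be absorbed into the unknowns. The centered data are then $X_j=Z_j+\Xi_j$, where $\Xi_j=\Xi_j\Theta_j$ contains the centered measurement errors. Eliminating the translations gives

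$$(P)\qquad \min_{Y\in\mathbb R^{3\times n},\;R_j\in SO(3)}\ F(Y,R)=\frac1\nu\sum_j\|Y_j-R_jX_j\|^2 .\tag{1}$$

The SDP of [1, 2] replaces $R^TR$ by a positive semidefinite matrix with identity diagonal blocks. Factoring that matrix shows that the SDP minimizes $F$ over *lifted configurations*: $Y\in\mathbb R^{d\times n}$ and $R_j\in\mathbb R^{d\times3}$ with $R_j^TR_j=I$, for any $d\ge3$.

The *gap* is the value of $(P)$ minus that of the SDP. The relaxation is *tight* if its unique solution is $R^TR$ with $R$ optimal for $(P)$.

### 2.1. Blocks and Basic Inequalities

Cut the box along its length into *blocks* $B_1,\dots,B_N$, with integer lengths between $10\kappa w$ and $20\kappa w$. Use a single block if $\ell<10\kappa w$. A *window* is a union of at most four consecutive blocks. Put $W_k=B_{k-1}\cup B_k\cup B_{k+1}$, omitting blocks that do not exist.

For a family $a=(a_j)$ on a window $W$, define

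$$|a|_{p,W}=\Big(\frac1\nu\sum_{j\in W}\|a_j\|^p\Big)^{1/p},\qquad [a]=|\nabla a|_2+\frac{|a|_2}{w}.$$

Here $\nabla a$ lists the differences between face-adjacent views of $W$. We omit $W$ when it is clear.

All sides of a window are at most $Cw$. Interpolation and the Sobolev inequality on the unit cube therefore give

$$|a-\operatorname{av}a|_4\le Cw|\nabla a|_2,\qquad |a|_4\le Cw[a].\tag{2}$$

The average may be replaced by the average over one block of $W$, or by the value $a_{j_0}$ closest to it. Since $\nu^{1/4}\le w$, we also have

$$|a|_4\le w|a|_2,\qquad \max_j\|a_j\|\le w|a|_4.\tag{3}$$

Suppose that $\|Y_j-Z_j\|\le c$ on $W$. Comparing adjacent views on their overlap gives, for all $V$ and all matrices $M_j$,

$$|\nabla M|_2\le C|V_\bullet-MY_\bullet|_2,\qquad |\nabla\bar V|_2\le C|V_\bullet|_2 .\tag{4}$$

Let $\chi=\chi_k(x_1)$ be a smooth cutoff that rises from 0 to 1 in the middle third of $B_k$, with $r$th derivative $O(w^{-r})$ for $r\le3$. It is constant on every view outside $B_k$. Let $V^\chi$ have columns $\chi(z_i)v_i$. Treating gradients as rows, Taylor's formula gives

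$$(V^\chi)_j=\chi(o_j)V_j+\bar V_j\nabla\chi(o_j)Z_j+O\big(\|V_j\|/w+\|\bar V_j\|/w^2\big).\tag{5}$$

Call $V$ *centered* on $W$ if $\operatorname{av}\bar V=0$. In that case (2), (4) and (5) give

$$|\bar V|_4\le Cw|V_\bullet|_2,\qquad |V^\chi_\bullet|_p\le C|V_\bullet|_p\quad(p=2,4).\tag{6}$$

## 3. Duality and Optimality Conditions

We first write the certificate of [1] as a sum over views. Let $(Y,R)$ be a stationary point of $(P)$, with residuals $E_j=Y_j-R_jX_j$. Stationarity means

$$\sum_jE_j=0,\qquad S_j:=E_jY_j^T\ \text{ is symmetric.}\tag{7}$$

A *field* $f=(u,g)$ consists of a row $u\in\mathbb R^n$ and rows $g_j\in\mathbb R^3$. Put $b_j=u_j-g_jY_j$, where $u_j=u\Theta_j$, and define

$$e(f)^2=\frac1\nu\sum_j\|b_j\|^2,\qquad \omega(f,f')=\frac1\nu\sum_j\big(g_jS_jg_j'^T+g_jE_jb_j'^T+g'_jE_jb_j^T\big).$$

A field is *affine* if $g_j\equiv\alpha$ and $u=\alpha Y+\text{const}$. Then $b=0$ and, by (7), $\nu\,\omega(f,f')=\alpha\sum_jE_ju'^T=0$ for every $f'$.

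For a lifted configuration $(Y',R')$, put $G_j=R_j'R_j^T$. Each row of $(Y',G)$ is a field. Expand the square of

$$Y_j'-R_j'X_j=(Y'_j-G_jY_j)+G_jE_j,$$

and add $\sum_j\operatorname{tr}(G_jS_jG_j^T)=\sum_j\operatorname{tr}S_j=0$. This gives the following identity.

**Lemma 1.** *For every lifted configuration, $F(Y',R')-F(Y,R)=\sum_{\text{rows }f}\big(e(f)^2+\omega(f,f)\big)$.*

One can think of $e(f)^2$ as the energy needed to bend the scene into a new direction, and of $\omega$ as the work done by the residual stress.

## 4. Analysis of the Linearized Problem

Let $\mathcal H$ be the space of families $D=(D_j)$ of $3\times n$ matrices with $D_j=D_j\Theta_j$. Its inner product is $\langle D,D'\rangle=\nu^{-1}\sum_j\operatorname{tr}(D_j^TD_j')$. The perturbations that can be fitted exactly to first order form the subspace

$$\mathcal C=\{(V_j-A_jZ_j)_j:\ V\in\mathbb R^{3\times n},\ A_j\text{ skew}\}.$$

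Its orthogonal complement is described by (7) with $Y=Z$. A pair $(V,A)$ is *rigid* if $A_j\equiv A_0$ and $V=A_0Z+\text{const}$. By (4), $D\in\mathcal C$ determines $(V,A)$ on any union of consecutive blocks, up to a rigid pair.

### 4.1. A Discrete Korn Inequality

Fix a block $B$ and write $D_j=V_j-A_jZ_j$. The map $\rho_j(x)=\bar V_j+A_j(x-\bar Z_j)$ fits $V$ on view $j$ with error at most $\|D_j\|$.

Let $\rho=\sum_{j\in B}\varphi_j\rho_j$, where the $\varphi_j$ are the multilinear hat functions at the centers, extended constantly to the boundary. By the overlap condition, on cube $j$ both $\rho-\rho_j$ and its gradient are $O(\sum_{j'}\|D_{j'}\|)$. The sum runs over the cubes of $B$ touching cube $j$. Hence $\int\|\operatorname{sym}\nabla\rho\|^2\le C\nu|D|_2^2$.

Korn's inequality on the unit cube [13] states that $\|y-\Pi y\|_{H^1}\le C\|\operatorname{sym}\nabla y\|_{L^2}$, where $\Pi$ is the $L^2$ projection onto infinitesimal rigid motions. Translate $B$ to the origin and apply it to $y(x)=K\rho(Kx)$, where $K$ is the diagonal matrix of side lengths. Since $\operatorname{sym}\nabla y=K(\operatorname{sym}\nabla\rho)K$, we obtain:

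**Lemma 2.** *After subtracting a rigid pair, $(V,A)$ restricted to $B$ depends linearly on $D|_B$ and satisfies*

$$|A^{12}|_2+\frac1w|\bar V^\parallel|_2+\frac hw|A|_2+\frac h{w^2}|\bar V^\perp|_2\le C|D|_2 ,$$

*where $A^{12}$ denotes the $(1,2)$ entry.*

### 4.2. Locality Along the Scene

We next cut off an element $D\in\mathcal C$ inside $B_k$. Normalize $(V,A)$ by Lemma 2 on $B_k$, and let $V'$ have columns

$$v_i'=\chi(z_i)v_i-z_i^\perp\chi'(z_i)v_i^\perp\mathbf e_1,\qquad\chi=\chi_k.$$

On a view $j\in B_k$ we have $v_i'=\zeta_j(z_i)+O(\|D_j\|)$, where $\zeta_j=\chi\rho_j-x_3\chi'\rho_j^\perp\mathbf e_1$. In $\operatorname{sym}\nabla\zeta_j$ the two terms $\pm\chi'\rho_j^\perp\operatorname{sym}(\mathbf e_1\mathbf e_3^T)$ cancel. The remaining terms, and all second derivatives of $\zeta_j$ near $o_j$, are

$$O\big(\|\bar V_j^\parallel\|/w+h\|A_j\|/w+h|\bar V_j^\perp|/w^2\big).$$

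Take $A_j'=0$ before $B_k$, $A'_j=\operatorname{skew}\nabla\zeta_j(o_j)$ on $B_k$, and $A_j'=A_j$ after $B_k$. The resulting $\mathcal K_kD\in\mathcal C$ vanishes before $B_k$ and equals $D$ after it. On $B_k$ it is a linear function of $D|_{B_k}$, with norm at most $C|D|_{2,B_k}$.

Put $\mathcal K_0=I$, $\mathcal K_{N+1}=0$ and $\mathcal T_k=\mathcal K_k-\mathcal K_{k+1}$. Then $\mathcal T_kD$ is supported in $B_k\cup B_{k+1}$, depends only on $D$ there, and $\sum_k\mathcal T_kD=D$. Extend $\mathcal T_k$ to $\mathcal H$ by first projecting the restriction to these blocks orthogonally onto the restrictions of $\mathcal C$.

Now suppose that $H\in\mathcal H$ satisfies, for each $k$:

- **(i)** $|H-D|_{2,W_k}\le\delta_k$ for some $D\in\mathcal C$;
- **(ii)** $|\langle H,D\rangle|\le\delta_k|D|_2$ for all $D\in\mathcal C$ supported in $B_k\cup B_{k+1}$.

Let $\pi_l=\exp(-\gamma|l-k|)$ and $D=\sum_l\pi_l\mathcal T_lH$. By (i), on $B_l$ the family $D$ differs from $\pi_lH$ by at most $C\pi_l(\delta_l+\gamma|H|_{2,W_l})$ in $|\cdot|_2$. Applying (ii) to each $\mathcal T_lH$ gives

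$$\sum_l\pi_l|H|_{2,B_l}^2\le C\sum_l\pi_l\big(\delta_l|H|_{2,W_l}+\gamma|H|^2_{2,W_l}\big).$$

For a small constant $\gamma$, the last term is absorbed on the left. Cauchy–Schwarz then gives:

**Lemma 3.** *Under (i) and (ii), $|H|_{2,B_k}^2\le C\sum_l\exp(-\gamma|l-k|)\,\delta_l^2$.*

The lemma also holds with $\mathcal C$ replaced by $\{V_\bullet\}$, for any number of rows. In that case one centers $V$ on $B_k$, takes $V'=V^\chi$ and uses (6).

## 5. Sufficient Conditions for Tightness

### 5.1. Decoupling the Noise

Write $\Xi=\dot D-\dot E$ with $\dot D\in\mathcal C$ and $\dot E\in\mathcal C^\perp$. Thus $\dot E$ is the residual of the linearized problem. On each window $W$, represent $\dot D_j=\dot V_j-\dot A_jZ_j$ with $\operatorname{av}\dot A=0$ and $\dot V$ centered.

We call $\Xi$ *$\eta$-quiet* if, on every window and for all scalar families $a,a'$,

$$|\dot E|_4+|\dot D|_4+|\dot A|_4\le\eta/w,\tag{Q1}$$

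$$\Big\|\frac1\nu\sum_{j\in W}a_ja_j'\dot E_jZ_j^T\Big\|\le\eta[a][a'],\tag{Q2}$$

$$\Big\|\frac1\nu\sum_{j\in W}a_j\dot E_jV_j^T\Big\|\le\frac{\eta^2}{w^2}[a]\quad\text{for }V\in\{\dot V,\dot V^\chi\}.\tag{Q3}$$

Here $\chi$ is the cutoff of the first block of $W$. In Sections 5.2 and 5.3 the noise is $\eta$-quiet, and $\eta$ is below a small constant.

### 5.2. Control of the Residuals

For a stationary point of $(P)$, put $H_j=R_j^TE_j-\dot E_j$. This is invariant under rigid motions of $(Y,R)$. We show that

$$\max_k|H|_{2,B_k}\le\eta/w^2\quad\Longrightarrow\quad\max_k|H|_{2,B_k}\le C\eta^2/w^2.\tag{8}$$

**A local frame.** Fix a window. Let $\tilde Y=Z+\dot V$ and $G_j=R_j\exp(-\dot A_j)$. We have

$$R_j^TY_j=Z_j+\dot D_j+H_j,\qquad \exp(-\dot A_j)\tilde Y_j=Z_j+\dot D_j+O(\|\dot A_j\|^2+\|\dot D_j\|^2).$$

Hence $|Y_\bullet-G\tilde Y_\bullet|_2\le C\eta/w^2$. By (3) and (Q1), inequality (4) applies to $\tilde Y$. After rotating $(Y,R)$ we therefore have $[G-I]\le C\eta/w^2$.

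Translate $Y$ so that $\tilde V=Y-\tilde Y$ is centered. Then

$$\tilde V_j=(G_j-I)Z_j+r_j,\qquad |r|_2\le C\eta/w^2.\tag{9}$$

In this frame, which we call the *frame of the window*, put $U=Y-Z=\dot V+\tilde V$. From (2), (3) and $E-\dot E-H=(R-I)(\dot E+H)$ we get

$$|R-I|_4+|U_\bullet|_4+|E|_4\le C\eta/w,\qquad |E-\dot E-H|_2\le C\eta^2/w^2 .\tag{10}$$

In particular, (4) applies to $Y$ as well.

**Condition (i).** We have

$$\dot D_j+H_j=U_j-(\operatorname{skew}R_j)Z_j+O(\|R_j-I\|^2+\|U_j\|^2).$$

So (i) holds with $\delta_k=C\eta^2/w^2$.

**Condition (ii).** Let $D=V_\bullet-AZ_\bullet$ be supported in $W=B_k\cup B_{k+1}$, and work in the frame of $W$. To the left and right of $W$ the pair $(V,A)$ is rigid, with $A_j=A_-$ and $A_j=A_+$ respectively. If a side is empty, use $\operatorname{av}A$ for it. By (2) and (4), $[A_\pm-A]\le C|D|_2$.

Put $V'=V+A_-U+(A_+-A_-)U^\chi$. Then $V'_j-A_jY_j$ vanishes outside $W$, and on $W$ it equals $D_j+(\mathcal LU)_j$, where

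$$(\mathcal LU)_j=(A_--A_j)U_j+(A_+-A_-)(U^\chi)_j .$$

Regard $\mathcal LU$ as zero outside $W$. Stationarity gives $\langle E,D+\mathcal LU\rangle=0$, while $\langle\dot E,D\rangle=0$. With (10), this yields

$$\langle H,D\rangle=-\langle\dot E,\mathcal L\dot V\rangle-\langle\dot E,\mathcal L\tilde V\rangle-\langle E-\dot E,\mathcal LU\rangle+O(\eta^2w^{-2}|D|_2).$$

Each of the three inner products is $O(\eta^2w^{-2}|D|_2)$, for the following reasons.

- The first is bounded by (Q3).
- For the second, (5), (6) and (9) give $(\tilde V^\chi)_j=G_j'Z_j+r_j'$. Here $G_j'=\chi(o_j)(G_j-I)+\bar{\tilde V}_j\nabla\chi(o_j)$, and $[G']+|r'|_2\le C\eta/w^2$. The terms with $G-I$ and $G'$ are bounded by (Q2). The others are at most $C|\dot E|_4\cdot w|D|_2\cdot(|r|_2+|r'|_2)$.
- For the third, $|E-\dot E|_2\le C\eta/w^2$ and $|\mathcal LU|_2\le Cw|D|_2|U_\bullet|_4\le C\eta|D|_2$.

Lemma 3 now proves (8).

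### 5.3. Localizing the Certificate

Keep the hypothesis of (8). On a block $B$, put $[f]_B=|b|_2+|g|_2/w$, so that $[g]\le C[f]_B$ by (4). In the frame of $B$, (10) gives $|S-\dot EZ_\bullet^T|_2\le C\eta/w^2$. By (Q2), (2) and Hölder's inequality, the part of $\omega$ summed over $B$ satisfies

$$|\omega_B(f,f')|\le C\eta[f]_B[f']_B .\tag{11}$$

Both sides are independent of the frame.

We cannot simply sum (11), since $g$ may grow along the scene. Instead, choose an affine field $a_k$ such that $(u^k,g^k)=f-a_k$ has $\operatorname{av}g^k=0$ and $u^k$ centered on $B_k$. With $e_k=|b|_{2,W_k}$, we have

$$|g^k|_{4,W_k}\le Cwe_k,\qquad |\bar u^k|_{4,B_k}\le Cw^2e_k.\tag{12}$$

In the frame of $B_k$, with $\chi=\chi_k$, define

$$f_k=\big((u^k)^\chi,\ \chi(o_j)g_j^k+\bar u_j^k\nabla\chi(o_j)\big).$$

This field vanishes before $B_k$ and equals $f-a_k$ after it. By (5), (10) and (12), $[f_k]_{B_k}\le Ce_k$.

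Put $a_0=a_1$, $a_{N+1}=a_N$, $f_0=f-a_1$, $f_{N+1}=0$ and $\hat f_k=f_k-f_{k+1}$. Then $f-a_1=\sum_{k=0}^N\hat f_k$. The field $\hat f_k$ vanishes before $B_k$, and equals the affine field $a_{k+1}-a_k$ after $B_{k+1}$. Since $\omega$ annihilates affine fields, for $k\le l$ we have

$$\omega(\hat f_k,\hat f_l)=\omega\big(\hat f_k-(a_{k+1}-a_k),\hat f_l\big).$$

Only blocks with index in $[l,k+1]$ contribute to the right side. On those blocks both arguments have $[\cdot]_B\le C(e_k+e_{k+1})$, where $e_0=e_{N+1}=0$. Summing (11) gives

$$|\omega(f,f)|\le C\eta\,e(f)^2.\tag{13}$$

By Lemma 1, $(Y,R)$ is then optimal among all lifted configurations. Equality forces $e(f)=0$ in every row, so $G_j$ is constant by (4). The relaxation is therefore tight.

It remains to find a stationary point that satisfies the hypothesis of (8). The noise $t\Xi$ is $\eta$-quiet for $t\in[0,1]$. Consider the set of $t$ for which some global minimizer of $(P)$ has $\max_k|H|_{2,B_k}\le\eta/(2w^2)$. This set contains 0, and it is closed by compactness.

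It is also open. At such a $t$ the minimizer is unique up to a rigid motion. Minimizers at nearby parameters thus satisfy the hypothesis of (8), and hence its conclusion. So the set contains $t=1$, and we have proved:

**Lemma 4.** *If $\Xi$ is $\eta$-quiet with $\eta\le c$, the relaxation is tight. The minimizer $(Y^*,R^*)$ satisfies (10) in the frame of each window. Every lifted configuration $(Y,R)$ satisfies*

$$F(Y,R)-F(Y^*,R^*)=(1+O(\eta))\,e^2,\qquad e^2=\frac1\nu\sum_j\|Y_j-G_jY_j^*\|^2,\quad G_j=R_jR_j^{*T}.$$

### 5.4. Bounded and Gaussian Noise

**Bounded noise.** Suppose that $|\Xi|_{2,B}\le\epsilon$ on every block. Lemma 3, applied to $\dot E$, gives $|\dot E|_2+|\dot D|_2\le C\epsilon$ on every window. By (2)–(4) and (6), the $|\cdot|_4$ norms of $\dot E,\dot D,\dot A,\dot V_\bullet$ and $\dot V^\chi_\bullet$ are at most $Cw\epsilon$. Hölder's inequality then shows that $\Xi$ is $Cw^2\epsilon$-quiet.

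**Gaussian noise.** Let the errors be independent $N(0,\sigma^2I_3)$ vectors, and put

$$J=\frac h{(\sigma w)^2}.$$

Now $\dot E$ and $\dot D$ are independent orthogonal projections of an isotropic Gaussian vector. We use Gaussian concentration [14]: a $K$-Lipschitz function of the errors exceeds its mean by $K\sigma s$ with probability at most $\exp(-s^2/2)$.

Let $\Delta$ be the grid Laplacian of a window. Its orthonormal cosine eigenfunctions $\psi$, with eigenvalues $\mu$, satisfy $\psi^2\le C/\nu$ and $(\nabla\psi)^2\le C\mu/\nu$ pointwise. The eigenvalues are comparable to $(k_1^2+k_2^2)/w^2+k_3^2/h^2$, with $0\le k_3<h$ and $0\le k_1,k_2\le Cw$. Thus $\sum_{\mu\ne0}1/\mu\le C\nu\log2w$. For adjacent $j,j'$ it follows that

$$\Delta^\dagger_{jj}+\big((\Delta+w^{-2}I)^{-1}\big)_{jj}+\|\Delta^\dagger(\mathbf e_j-\mathbf e_{j'})\|^2\le C\log2w.\tag{14}$$

We bound the mean and the Lipschitz constant of the quantity in each condition.

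- **(Q1).** By (4) and (14), all entries have variance at most $C\sigma^2\log2w$. So the mean is at most $C\sigma\sqrt{\log2w}$. By (2)–(4), the Lipschitz constant is at most $Cw/\sqrt\nu=C/\sqrt h$.
- **(Q2).** Put $\dot S_j=\dot E_jZ_j^T$ and $\Phi=\nabla\Delta^\dagger\dot S$. Summation by parts bounds the left side by $C(w^2\|\operatorname{av}\dot S\|+w|\Phi|_4)[a][a']$. By (14), the optimal constant in (Q2) has mean at most $Cw\sigma\sqrt{\log2w}$. Its Lipschitz constant is at most $Cw^2/\sqrt\nu=Cw/\sqrt h$.
- **(Q3).** Condition on $\dot D$. Each entry of $(\dot E_jV_j^T)_j$ is a Gaussian vector with covariance $\preceq\sigma^2\operatorname{diag}(\|V_j\|^2)$. Also $\nu[a]^2\ge a^T(\Delta+w^{-2}I)a$. By (14), the supremum over $[a]\le1$ has mean at most $C\sigma|V_\bullet|_2\sqrt{\log2w}$. Its Lipschitz constant is at most $C|V_\bullet|_4/\sqrt h$. Finally, $|V_\bullet|_4\le C(|\dot A|_4+|\dot D|_4)$.

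There are at most $4\ell$ windows. Hence the noise is $C(\sigma w\sqrt{\log2w}+s/\sqrt J)$-quiet with probability at least $1-C\ell\exp(-s^2/2)$.

Take $s$ to be a small multiple of $\sqrt J$. For each fixed $\eta$ there is then $c_\eta>0$ such that

$$\sigma w\sqrt{\log2w}\le c_\eta\quad\Longrightarrow\quad\Pr(\Xi\text{ is not }\eta\text{-quiet})\le C\ell\exp(-c_\eta J).\tag{15}$$

From now on $c_0$ is a sufficiently small constant. If $\sigma\le c_0/(w\sqrt{\log2w})$, then $J\ge c_0^{-2}\log2w$. Constants and fixed powers of $w$ can therefore be absorbed into $\exp(cJ)$. Lemma 4 gives our first result.

**Theorem 1.** *Consider any scene as in Section 2.*

*(a) The relaxation is tight if every measurement error has norm at most $c/w^2$. It suffices that the root mean square error on each block obeys this bound.*

*(b) For Gaussian noise with $\sigma\le c_0/(w\sqrt{\log2w})$ and $\ell\le\exp(cJ)$, the relaxation is tight with probability at least $1-\exp(-cJ)$.*

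## 6. Conditions for a Duality Gap

Throughout this section $w$ exceeds a large constant. We must show that the scene can lower its cost by bending into $\mathbb R^4$, and that no deformation within $\mathbb R^3$ does equally well.

### 6.1. A Compressive Residual

Fix a block $B$. Choose $\phi_0,\psi_0\in C_c^\infty((0,1)^2)$ such that

$$\int\operatorname{cof}(\nabla^2\psi_0):\nabla\phi_0^T\nabla\phi_0=-2\int\psi_0\det\nabla^2\phi_0\ne0.$$

Measure $x_1$ from the start of $B$. Put $\phi(x)=w\phi_0(x^\parallel/w)$ and $\Sigma(x)=(\operatorname{cof}\nabla^2\psi_0)(x^\parallel/w)$. The symmetric $2\times2$ field $\Sigma$ is divergence free. Let $g^\circ_j=\nabla\phi(o_j)$ and

$$T_j=(g_j^\circ-\operatorname{av}g^\circ)^T(g_j^\circ-\operatorname{av}g^\circ).$$

Note that $\operatorname{av}g^\circ=O(1/w)$.

Given any $V$ and skew $A_j$, put $r_j=(V_j-(A_j+T_j)Z_j)^\parallel$. Interpolate the affine maps with gradients $(A_j+T_j)^\parallel$, as in Section 4.1. On cube $j$, the horizontal symmetric gradient of the interpolant is $T_j^{\parallel\parallel}+O(\sum_{j'}\|r_{j'}\|)$, where $T_j^{\parallel\parallel}$ is the upper left $2\times2$ block.

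This gradient integrates to zero against $\Sigma$. By Riemann sums, the contribution of the $T_j$ has magnitude at least $c\nu$. Therefore $\sum_{j\in B}\|r_j\|\ge c\nu$.

In the norm $\sum_{j\in B}\|\cdot\|$, the family $(T_jZ_j)$ is thus at distance at least $c\nu$ from the span of $\mathcal C|_B$ and the families supported in the third row. Duality gives $E^\circ\in\mathcal C^\perp$, supported in $B$ and with zero third rows, such that

$$\|E_j^\circ\|\le w^{-2},\qquad\beta(g^\circ)\ge cw^{-2},\tag{16}$$

where

$$\beta(g)=-\frac1\nu\sum_{j\in B}(g_j-\operatorname{av}g)S_j^\circ(g_j-\operatorname{av}g)^T,\qquad S_j^\circ=E_j^\circ Z_j^T.$$

The matrices $S_j^\circ$ are symmetric, sum to zero, and have zero third row and column. For matrix-valued arguments, $\beta$ is summed over the rows.

### 6.2. Buckling into a Fourth Dimension

Let $\Xi$ be $\eta$-quiet, with minimizer $(Y^*,R^*)$ in the frame of $B$. Using fields relative to $Y^*$, define

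$$\lambda=\max_{e(f)>0}\beta(g)/e(f)^2 .$$

By (2) and (4), $\lambda\le C$. The field $((\phi(z_i))_i,g^\circ)$ has $e(f)\le C/w$ by (10), so (16) gives $\lambda\ge c$.

Let $F_t$ be the cost for the noise $\Xi-tE^\circ$, where $0\le t\le2/\lambda$. Then

$$F_t=F+t\Psi+\text{const},\qquad\Psi=2\langle Y_\bullet,RE^\circ\rangle.$$

For a lifted configuration, take $G$ and $e$ from Lemma 4, and put $\hat R_j=R_j-\operatorname{av}G$. Since $\sum_jE_j^\circ=0$ and $\sum_jS_j^\circ=0$,

$$\Psi=\frac1\nu\sum_{j\in B}\operatorname{tr}(\hat R_jS_j^\circ\hat R_j^T)+2\langle Y_\bullet-RZ_\bullet,\hat RE^\circ\rangle .$$

On $B$ we have

$$|G-\operatorname{av}G|_2\le Cwe,\qquad |R-G|_2\le C\eta/w,\qquad |Y_\bullet-RZ_\bullet|_2\le e+C\eta/w.$$

Put $\theta=\eta+1/w$. For a number $F^\circ$ that does not depend on the configuration, it follows that

$$F_t=F^\circ+e^2-t\beta(G)+O\big(\theta(e^2+w^{-4})\big).\tag{17}$$

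**The value of $(P)$.** Let $(Y,R)$ minimize $F_t$ in three dimensions. Since $|\Psi(Y,R)-\Psi(Y^*,R^*)|\le Ce/w^2$, Lemma 4 gives $e\le C/w^2$.

Rotate $(Y,R)$ so that $|G-I|_4\le Cwe$ on $B$. Orthogonality gives $|\operatorname{sym}(G-I)|_2\le Cw^2e^2\le Ce$. With $V=Y-Y^*$ and $A=\operatorname{skew}G$, we get $|V_\bullet-AZ_\bullet|_2\le Ce$. By Lemma 2, the upper left $2\times2$ block of $G-\operatorname{av}G$ has $|\cdot|_2\le Ce$. The first two rows therefore contribute only $O(e^2/w^2)$ to $\beta(G)$.

Split $e^2=e_\parallel^2+e_\perp^2$ by rows. The contribution $\beta(G^\perp)$ of the third row has two bounds.

- By the definition of $\lambda$, $\beta(G^\perp)\le\lambda e_\perp^2$.
- The first two entries of $G^\perp$ equal minus the last entries of the first two rows, up to $O(e)$ in $|\cdot|_2$. Applying (2) and (4) to those rows gives $\beta(G^\perp)\le C_1e_\parallel^2+Ce^2/w^2$.

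Consequently

$$e^2\ge(1/\lambda+1/C_1)\,\beta(G)-Ce^2/w^2.$$

Fix a constant $\delta\in(0,1/2]$ with $2\delta\le\lambda/C_1$, which is possible since $\lambda\ge c$. If $t\lambda\le1+2\delta$, then (17) shows that the value of $(P)$ is at least $F^\circ-C\theta w^{-4}$.

**The value of the SDP.** Take a field $f$ attaining $\lambda$, scaled so that $e(f)=s/w^2$ for a small constant $s$. Use $u^k,g^k,e_k$ from (12), with $(u^0,g^0)=(u^1,g^1)$.

Put $Y^k=[Y^*;u^k]$. Let $G_j^k$ be the polar factor of $[I;g_j^k]$, which differs from that matrix by at most $\|g_j^k\|^2$. On $B_k$, both $g^{k-1}$ and $g^k$ have $|\cdot|_4\le Cwe_k$. Their constant difference $\alpha=g^{k-1}-g^k$ obeys the same bound.

Let $\mathcal O_k$ be a rigid motion of $\mathbb R^4$ with rotation

$$O_k=\exp\begin{pmatrix}0&-\alpha^T\\ \alpha&0\end{pmatrix},$$

and with translation chosen so that $P^k=\mathcal O_kY^k-Y^{k-1}$ is centered on $B_k$. Then $P^k_j=[-\alpha^Tu_j^k;0]+O(\|\alpha\|^2)$, so $|P^k_\bullet|_{2,B_k}\le Cw^2e_k^2$.

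On $B_k$, use the points and frames

$$\mathcal O_1\cdots\mathcal O_{k-1}\big(Y^{k-1}+(P^k)^{\chi_k}\big),\qquad O_1\cdots O_{k-1}G_j^{k-1}R_j^* .$$

These definitions agree on points shared by two blocks. Up to a rotation, $Y_j-G_jY_j^*$ equals $[0;b_j]$ plus an error with $|\cdot|_{2,B_k}\le Cw^2e_k^2\le Cse_k$. Hence

$$e^2\le(1+Cs)s^2w^{-4},\qquad\beta(G)\ge(\lambda-Cs)s^2w^{-4}.$$

If $t\lambda\ge1+\delta$, then (17) bounds the SDP value by $F^\circ-\big((\delta-Cs)s^2-C\theta\big)w^{-4}$.

Now fix $s$ small, and then require $\theta$ to be small. Since $c\le\lambda\le C$, a fixed finite geometric progression contains a $t$ with $1+\delta\le t\lambda\le1+2\delta$.

**Lemma 5.** *There are $\eta_1>0$ and a finite set $\mathcal F\subset(0,C]$, depending only on $\kappa$, with the following property. If $w\ge C$ and $\Xi$ is $\eta_1$-quiet, then for some $t\in\mathcal F$ the noise $\Xi-tE^\circ$ has gap at least $cw^{-4}$.*

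### 6.3. Long Scenes with Gaussian Noise

Assume $\sigma\le c_0/(w\sqrt{\log2w})$ and $\ell\ge\exp(CJ)$. We first find a piece of the scene that has a gap. We then show that the rest of the scene cannot remove it.

**Finding a piece with a gap.** A *segment* consists of $2q+1$ consecutive blocks, where $q=w^{16}$. Its first $q$ blocks and its last $q$ blocks are its *buffers*. Segments and buffers are themselves scenes of our type.

Call a segment *bad* if both buffers are $\eta_1$-quiet and its own gap is at least $cw^{-4}$. By (15), a segment and both its buffers are $\eta_1$-quiet with probability at least $1/2$. Place $E^\circ$ in the middle block. By Lemma 5, for some fixed $t\in\mathcal F$ the noise $\Xi-tE^\circ$ makes the segment bad with probability at least $1/(2|\mathcal F|)$.

Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\Pr(\text{bad})\ge(2|\mathcal F|)^{-2}\exp\Big(-\frac{t^2}{\sigma^2}\sum_j\|E_j^\circ\|^2\Big)\ge\exp(-C_2J).$$

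Disjoint segments are independent. One of the first $\lceil\exp((C_2+1)J)\rceil$ disjoint segments is therefore bad, except with probability $\exp(-\exp J)$.

By a union bound, with probability at least $1-\exp(-J)$ we also have

$$\|\Xi_j\|^2\le C\sigma^2(J+\log l)\quad\text{for all }l\text{ and all }j\in B_l.$$

Assume that both events occur, and fix a bad segment among those considered. Since $\sigma^2J\le1$, each of its blocks $B_k$ satisfies $\sum_l\exp(-\gamma|l-k|)\,|X|_{2,B_l}^2\le C$.

Let $\mathsf p$ minimize $(P)$ for the whole scene, and let $\mathsf s$ be a lifted minimizer for the segment. Each satisfies $\langle Y_\bullet,V_\bullet\rangle=\langle RX,V_\bullet\rangle$ for all $V$. The second form of Lemma 3 gives $|Y_\bullet|_{2,B_k}\le C$ for both, on every block of the segment.

**Splicing.** Write $*$ for the minimizer of a buffer, and $F_{\mathcal I}$ for the cost of a set $\mathcal I$ of views. For a configuration $\mathsf a$ and a block $B_k$ of the buffer, put $e_k(\mathsf a)=|Y_\bullet-GY_\bullet^*|_{2,B_k}$. In particular, $e_k(\mathsf p),e_k(\mathsf s)\le C$.

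Suppose that $e_k(\mathsf a),e_k(\mathsf a')\le\epsilon\le C$. By (2) and (4), we can move both configurations rigidly so that $Y-Y^*$ and $Y'-Y^*$ are centered on $B_k$ and satisfy

$$|Y_\bullet-Y^*_\bullet|_2+|Y'_\bullet-Y^*_\bullet|_2\le Cw\epsilon.$$

Here we pad with zero rows when needed.

Define the splice $\mathsf a|\mathsf a'$ by the points $Y+(Y'-Y)^{\chi_k}$. Use the frames of $\mathsf a$ before $B_k$, those of $*$ on $B_k$, and those of $\mathsf a'$ after $B_k$. By (6), the costs of $\mathsf a$, $\mathsf a'$, $*$ and $\mathsf a|\mathsf a'$ on $B_k$ differ by at most $Cw^2\epsilon$. If both inputs are feasible for $(P)$, so is the splice.

Splice $*$ into $\mathsf p$ at the two end blocks of a buffer. By optimality of $\mathsf p$, its cost on that buffer exceeds the cost of $*$ by at most $Cw^2$. The same holds for $\mathsf s$. Lemma 4 now gives

$$\sum_k\big(e_k(\mathsf p)^2+e_k(\mathsf s)^2\big)\le Cw^2.$$

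Each buffer thus has a block on which both quantities are at most $Cw/\sqrt q$. A splice there changes costs by $O(w^{-5})$.

**Transferring the gap.** Let $\mathcal I$ be the views strictly between these two blocks, and $\mathcal I'$ the rest of the segment. The configuration $\mathsf p|\mathsf s|\mathsf p$ is feasible for the SDP of the whole scene, so

$$\operatorname{gap}(\text{scene})\ge F_{\mathcal I}(\mathsf p)-F_{\mathcal I}(\mathsf s)-Cw^{-5}.$$

The configuration $*|\mathsf p|*$ is feasible for $(P)$ on the segment. Moreover, $*$ solves the SDP on each buffer. Comparing it with $\mathsf s|*$ on the left buffer and with $*|\mathsf s$ on the right gives $F_{\mathcal I'}(\mathsf s)\ge F_{\mathcal I'}(*)-Cw^{-5}$. Therefore

$$\operatorname{gap}(\text{segment})\le F_{\mathcal I}(\mathsf p)-F_{\mathcal I}(\mathsf s)+Cw^{-5}.$$

The whole scene has gap at least $cw^{-4}-Cw^{-5}>0$. This proves part (b) below. Part (a) is Lemma 5 with $\Xi=0$.

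**Theorem 2.** *Consider any scene as in Section 2 with $w\ge C$.*

*(a) For any chosen block, there are errors of norm at most $C/w^2$, supported in that block, for which the duality gap is positive.*

*(b) For Gaussian noise with $\sigma\le c_0/(w\sqrt{\log2w})$ and $\ell\ge\exp(CJ)$, the duality gap is positive with probability at least $1-\exp(-cJ)$.*

### 6.4. Interpretation

Consider three scenes with the same large number $m$ of views. In each, a view sees a fraction $\Theta(1/m)$ of the points. Theorems 1a and 2a give:

| Scene | Box | Worst-case errors tolerated |
|---|---|---|
| Corridor | $m\times1\times1$ | at least a constant |
| Cube | $m^{1/3}\times m^{1/3}\times m^{1/3}$ | $\Theta(m^{-2/3})$ |
| Floor | $m^{1/2}\times m^{1/2}\times1$ | $\Theta(m^{-1})$ |

At $Y=Z$, the eigenvalue in the denominator of [1, Theorem 2] is $O(\ell^{-4})$. This follows by testing with the square of the first coordinate, whose local affine fitting error is $O(1)$ and whose global one has order $\ell^2$. For the corridor the eigenvalue is $O(m^{-4})$, yet the corridor is the most robust of the three scenes.

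Section 5.3 explains why. No net force or moment crosses a section of the box, so bending modes much longer than $w$ cannot exploit the residual stress.

For Gaussian noise and large $w$, suppose that $\ell\ge w^{Ch}$. Theorems 1b and 2b then locate the transition at

$$\sigma\asymp\frac{\sqrt h}{w\sqrt{\log\ell}},$$

within the range $\sigma\le c_0/(w\sqrt{\log2w})$. For scenes of bounded height, a polynomial aspect ratio is enough for this conclusion.

## 7. Conclusions

For local views that fill a box and have well-conditioned overlaps, we determined the order of the worst-case noise that the SDP relaxation of PSR tolerates. It is $w^{-2}$ for large $w$, independently of the length and the height. For large $w$ and $\sigma\le c_0/(w\sqrt{\log2w})$, we also determined the certifiable length under Gaussian noise, up to a constant in the exponent.

Two cases remain open. For square floors and cubes, Theorem 1b gives tightness up to $\sigma=c/(w\sqrt{\log2w})$, but we do not prove a matching Gaussian failure result. Scenes with large closed loops are also outside our model, since a section of a loop can carry force.
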